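# Cost Variation Replaces Impatience in Dynamic Auctions for a Value-maximizing Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Zhang [2021] showed that a seller with production costs can learn to extract the first-best revenue from a value-maximizing buyer with a return on investment (ROI) constraint, provided that the buyer discounts the future. We determine exactly for which costs discounting can be dispensed with. Let $K(v)$ be the average amount that an efficient seller spends on a buyer of value $v$. Sublinear regret against a fully patient buyer is possible if and only if $K$ is asymptotically convex. For i.i.d. costs with density $g$, this means that $c\,g(c)$ is nondecreasing over the range of values. When this holds on a slightly larger range, we obtain regret $O(\log T)$, which is tight, and regret $O(\log^2 T)$ uniformly over all discount factors.

## 1 Introduction

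A strategic buyer who knows that the seller is learning has a reason to mislead him. The usual remedy is to assume that she is impatient, and to delay using what she reveals until she no longer cares. For utility maximizers this assumption is necessary [Amin et al., 2013].

Deng and Zhang [2021] bring this approach to automated bidders, who maximize value subject to an ROI constraint in each stage. Their mechanism has regret $\tilde O(T^{2/3})$ against the first-best revenue for every sequence of production costs and every fixed discount factor $\lambda<1$. Its delay grows without bound as $\lambda\to1$.

However, a value maximizer does not mind paying her full value. Her only disagreement with the seller is that she wants items worth less than they cost to produce. The cost sequence, which plays a passive role in that analysis, is therefore the source of the whole incentive problem. We ask: *for which costs does the buyer have to be impatient?*

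### 1.1 Our results

Normalize the target ROI ratios to 1. Let $G$ be the distribution of the cost in a uniformly random stage, and let $K(v)=\int_{[0,v]}c\,dG(c)$. We measure the distance of $K$ from convexity by a number $\Delta$ (Definition 1).

- **A characterization.** For every cost sequence, the optimal regret against a fully patient buyer lies between $\Delta^2T/36$ and $3\Delta T+O(\sqrt{T\log T})$. Thus a constant cost in $(0,1)$ forces linear regret. The costs $1/T,2/T,\dots,1$, in any order, allow regret $\tilde O(\sqrt T)$.
- **Logarithmic regret.** Suppose costs are i.i.d. and $K$ is convex slightly beyond the largest possible value. In the original units, uniform costs on $[0,1]$ with any fixed target ratio $\tau>1$ qualify. Then the regret is $O(\log T)$ for $\lambda=1$, and this rate cannot be improved in general. For every $\lambda$ it is $O(\log^2T)$, with a constant independent of $\lambda$.
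- **Cumulative constraints.** If a patient buyer instead has one ROI constraint for the whole horizon, sublinear regret under i.i.d. costs is possible exactly when $G$ is a power law.

The main idea is that a single stage suffices to certify a lower bound on the expectation of a convex nondecreasing function of the buyer's value. We let her certify a lower bound on $\mathbb E K(v)$ and give her that amount per stage as a production budget. She cannot overstate it on average, and she gains nothing by understating it.

Unlike the guarantee of Deng and Zhang, ours hold in expectation, and the seller must know $G$. He needs no information about the buyer's value distribution.

### 1.2 Related work

The model is that of Deng and Zhang [2021], which builds on the static first-best mechanisms of Balseiro et al. [2021]. Deng et al. [2022] obtain a constant approximation with several value maximizers. Golrezaei et al. [2023] learn prices against a buyer with budget and ROI constraints. For utility maximizers, regret must grow linearly with $\sum_t\lambda^{t-1}$ [Amin et al., 2013], and Zuo [2026] shows that this is the exact order for menus and a fixed value. We know of no earlier characterization of when impatience is needed against a value maximizer.

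We borrow several ideas. Jackson and Sonnenschein [2007] link decisions by quotas computed from a known distribution. Dai et al. [2025] avoid that knowledge through audits that reveal true values, which our seller never sees. Che and Gale [2000] observe that a financial constraint can prevent overreporting. Our certification stage uses the correspondence between convex functions and scoring rules [Savage, 1971], and for $\lambda<1$ we also use the score of Matheson and Winkler [1976]. Lemma 4 adapts the re-solving analysis of online knapsack problems [Lueker, 1998].

## 2 Preliminaries

**Dynamic mechanisms.** There are $T\ge2$ stages. In stage $t$, a cost $c_t\sim G_t$ is announced, and the buyer privately sees a value $v_t\sim\mathcal D$ in $[0,1]$. All draws are independent. The distributions $G_t$ are public, and $\mathcal D$ is known only to the buyer. Taking each $G_t$ to be a point mass gives a deterministic cost sequence, as in [Deng and Zhang, 2021].

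The buyer bids, receives $x_t\in[0,1]$, and pays $p_t\ge0$. Both are measurable functions of the bids and costs so far. We let a bid be a pair of numbers or a distribution, since either can be measurably encoded in one real number.

**Buyer's behavior.** A strategy specifies each bid as a function of the costs, values and private coins seen so far. Let $\mathcal F_t$ be the buyer's information after $c_t$ is announced, but before $v_t$ and the coins of stage $t$ are drawn. Given public target ratios $\tau_t\in[1,\bar\tau]$, a strategy is *feasible* if
$$\mathbb E[v_tx_t-\tau_tp_t\mid\mathcal F_t]\ge0\quad\text{almost surely, for every }t.$$
A mechanism must admit a feasible strategy for every $\mathcal D$. Ours always offer a bid with zero payment.

The buyer maximizes $\mathbb E\sum_t\lambda^{t-1}v_tx_t$, where $\lambda\in(0,1]$ is public. A feasible strategy is *$\eta$-optimal* if it is within $\eta$ of the supremum.

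**First-best revenue and regret.** Multiplying the payment and cost of stage $t$ by $\tau_t$ makes the target ratio 1. This leaves the buyer's problem unchanged and multiplies the nonnegative regret of that stage by $\tau_t$. We therefore assume $\tau_t=1$ and $c_t\in[0,\bar\tau]$, and treat $\bar\tau$ as a constant. Upper bounds carry over to the original units, and lower bounds lose at most a factor $\bar\tau$.

Revenue is net of costs. The first-best revenue is $\mathrm{OPT}=\sum_t\mathbb E(v_t-c_t)^+$. Define the *efficiency loss* and the *slackness* by
$$\ell_t=|v_t-c_t|\cdot\big|x_t-\mathbb I[c_t\le v_t]\big|,\qquad \sigma_t=\mathbb E[v_tx_t-p_t\mid\mathcal F_t].$$
Then
$$\mathrm{OPT}-\mathbb E\sum_t(p_t-c_tx_t)=\sum_t\mathbb E[\ell_t+\sigma_t],\tag{1}$$
and every term on the right is nonnegative.

A mechanism has *regret at most $R$* if, for every $\mathcal D$, there is $\eta>0$ such that (1) is at most $R$ for all $\eta$-optimal strategies. Let $R_T$ be the infimum of such $R$ over all mechanisms. Our lower bounds use only one $\eta$-optimal strategy for each $\mathcal D$ and $\eta$, so they also hold when ties favor the seller.

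**The cost profile.** Let $G=\frac1T\sum_tG_t$, identified with its CDF. Put
$$S(v)=\mathbb E_{c\sim G}(v-c)^+,\qquad K(v)=\mathbb E_{c\sim G}\big[c\,\mathbb I[c\le v]\big].$$
Then $S(v)=\int_0^vG$ and $vG(v)=S(v)+K(v)$.

Let $\check K$ be the greatest convex minorant of $K$ on $[0,1]$. Equivalently, $\check K(m)$ is the infimum of $\mathbb EK(u)$ over finitely supported random variables $u\in[0,1]$ with mean $m$. It is nondecreasing, and $0\le\check K(v)\le v$.

**Definition 1.** $\Delta=\Delta(G)=\inf\{\varepsilon>0: K(v-\varepsilon)\le\check K(v)+\varepsilon\text{ for all }v\in[0,1]\}$.

For example, the costs $1/T,\dots,T/T$ give $|K(v)-v^2/2|\le1/(2T)$ on $[0,1]$, so $\Delta\le1/T$.

**Proposition 1.** *The following are equivalent: (i) $\Delta=0$; (ii) $K$ is convex on $[0,1)$; (iii) on $(0,1)$, $G$ has a density $g$ such that $c\,g(c)$ is nondecreasing.*

Proofs not given in the main text appear in Appendix A.

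## 3 The Mechanism

In a *sales stage*, the buyer requests a quantity $y\in[0,1]$ and names her own payment $p\in[0,1]$. If the request is accepted, she pays $p$ and receives
$$x=\Big(1-\frac{1-p}{T}\Big)\,y.$$
Otherwise she receives and pays nothing. In all our sales stages, raising $p$ keeps an accepted request accepted and has no effect on later stages. The small reward for paying more plays the role of a small exponent in Proposition 1 of [Deng and Zhang, 2021].

Figure 1 describes a *block*. Against a patient buyer, the whole mechanism is one block of length $T$.

> **Parameters.** A length $n\le T$, an allowance $A\ge0$, and a convex nondecreasing function $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and subgradients $\phi'\in[0,L]$, where $L\ge1$. Number the stages $1,\dots,n$. Let $w_t=\lambda^{t-1}$ and $\omega=\sum_{t=2}^nw_t$.
>
> 1. **Certification.** In stage 1, solicit $(b,z)\in[0,1]^2$. Allocate $\phi'(b)/L$ and charge $(b\phi'(b)-\phi(b)+z)/L$.
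> 2. Open a budget of $A+z\omega$.
> 3. **Sales.** Stages $t=2,\dots,n$ are sales stages. Accept $(y,p)$ if the remaining budget is at least $w_tc_ty$, and deduct that amount.

*Figure 1: A block.*

The charge in step 1 is nonnegative by convexity. Note that the budget limits the seller's production costs, rather than the buyer's payments.

An impatient buyer would spend a long block's budget too early. For $\lambda<1$ we therefore use short blocks to fill a delay of the kind used by Deng and Zhang, and then price from a reported distribution.

> 1. In stage 1, solicit a CDF $\hat F$ on $[0,1]$. Allocate and charge nothing.
> 2. In stage 2, solicit $b\in[0,1]$, allocate $b$ and charge $b^2$. In stage 3, allocate $T^{-4}\,\mathrm{Sc}(\hat F,b)$ for free, where $\mathrm{Sc}(\hat F,b)=1-\int_0^1(\hat F(u)-\mathbb I[b\le u])^2du$.
> 3. Run $\lceil9\ln T\rceil$ separate blocks of length $n=1+\lfloor1/\ln(1/\lambda)\rfloor$, with $\phi$ and $A$ as in Lemma 4. If the horizon is reached, shorten the last block to fit and stop.
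> 4. Each remaining stage is a sales stage. For $\hat v\sim\hat F$, let $\pi_t=\Pr[\hat v\ge c_t]$ and $s_t=\mathbb E(\hat v-c_t)^+$. If $s_t\le2/T$, reject every request. Otherwise accept $(y,p)$ if $p\ge q_ty$, where $q_t=c_t+(s_t-2/T)/\pi_t$.

*Figure 2: The mechanism for $\lambda<1$.*

## 4 Analysis of the Mechanism

Fix $T$, $\lambda$, $\mathcal D$ and an $\eta$-optimal strategy. In this section and its proofs, $o(1)$ refers to $\eta\to0$, uniformly over such strategies. Write $\bar\phi=\mathbb E\phi(v)$.

### 4.1 The Certification Stage

**Lemma 1.** *Every feasible strategy satisfies $\mathbb Ez\le\bar\phi$. The bid $(b,z)=(v_1,\bar\phi)$ satisfies the ROI constraint of the certification stage.*

*Proof.* By convexity,
$$L(v_1x_1-p_1)=\phi(b)+\phi'(b)(v_1-b)-z\le\phi(v_1)-z,$$
with equality when $b=v_1$. Take expectations. ∎

The lemma uses feasibility alone, so it holds however much the buyer cares about the future.

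### 4.2 The Sales Stages

We first show that the buyer voluntarily pays her full value.

**Lemma 2.** *In every sales stage, $\mathbb E\sigma_t=o(1)$.*

*Proof.* Let $D=\mathbb E[(v_tx_t-p_t)^+\mid\mathcal F_t]\ge\sigma_t$. Let $\theta=\sigma_t/D$, with $\theta=0$ if $D=0$. Raise the payment of each accepted request by $\theta(v_tx_t-p_t)^+$.

The new payment is at most 1. The ROI constraint still holds, and other stages are unaffected. Since $v_ty_t\ge(v_tx_t-p_t)^+$, the conditional value rises by
$$\frac\theta T\,\mathbb E[v_ty_t(v_tx_t-p_t)^+\mid\mathcal F_t]\ge\frac{\theta D^2}T\ge\frac{\sigma_t^2}T.$$
Hence $\mathbb E\sigma_t^2\le\eta T\lambda^{-T}$. ∎

Let $B^*=A+\bar\phi\,\omega$. A *plan* is an online choice of $y_2,\dots,y_n\in[0,1]$ such that $\sum_tw_tc_ty_t\le B^*$ always holds. Let $V^*$ be the supremum of $\mathbb E\sum_tw_tv_ty_t$ over plans. The next lemma reduces the seller's problem to finding one good plan.

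**Lemma 3.** *For small enough $\eta$, every block satisfies*
$$\mathbb E\sum_{t=2}^nw_t(p_t-c_tx_t)\ge V^*-B^*-3.$$

*Proof.* Bids in a block have no effect outside it. The buyer can certify $\bar\phi$ and then follow any plan with zero payments. Her weighted value in the block is therefore at least $(1-1/T)V^*-o(1)\ge V^*-1-o(1)$. At most 1 of this comes from the certification stage. By Lemma 2, her expected weighted payment in the sales stages is at least $V^*-2-o(1)$.

The weighted production cost of these stages is at most $A+z\omega$. By Lemma 1, its expectation is at most $B^*$. ∎

When $K$ is convex we can take $\phi=K$. Convexity then helps a second time, because it lets a plan correct random overspending at a loss of second order.

**Lemma 4.** *Suppose costs are i.i.d., and $K$ is convex and Lipschitz on $[0,1+\rho]$, where $0<\rho\le1/2$. Let $\phi=K$ and $A=4+7\rho^{-2}\ln T$. Then*
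$$V^*-B^*\ge\omega\,\mathbb ES(v)-A-6\ln T-4.$$

It remains to account for the last step of Figure 2.

**Lemma 5.** *For small enough $\eta$, the stages in step 4 of Figure 2 have total regret $O(1)$.*

### 4.3 Putting Everything Together

**Theorem 1.** *For $\lambda=1$ and arbitrary $G_1,\dots,G_T$,*
$$R_T\le3\Delta T+\sqrt{T\ln T}+O(1).$$

*Proof.* Let $\varepsilon=\Delta+1/T$. Run one block with
$$n=T,\qquad\phi(v)=\check K((v-\varepsilon)^+),\qquad A=\varepsilon T+1+\sqrt{T\ln T}.$$
The function $\phi$ is convex, nondecreasing and $(1/\varepsilon)$-Lipschitz. By Definition 1, $K(v-2\varepsilon)-\varepsilon\le\phi(v)\le K(v)$.

For $\theta\in[0,1]$, consider
$$y_t=\mathbb I[c_t\le v_t-2\varepsilon]+\theta\,\mathbb I[v_t-2\varepsilon<c_t\le v_t].$$
As $\theta$ varies, $k=\frac1T\sum_{t=1}^T\mathbb E[c_ty_t]$ ranges from $\mathbb EK(v-2\varepsilon)\le\bar\phi+\varepsilon$ to $\mathbb EK(v)\ge\bar\phi$. Choose $\theta$ so that $k\in[\bar\phi,\bar\phi+\varepsilon]$. The efficiency loss of $y_t$ is at most $2\varepsilon$, so
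$$\sum_{t=1}^T\mathbb E[v_ty_t]\ge\mathrm{OPT}+T\bar\phi-2\varepsilon T.$$

The variables $c_ty_t\in[0,1]$ are independent, and $B^*\ge Tk+\sqrt{T\ln T}$. By Hoeffding's inequality, their sum exceeds $B^*$ with probability at most $T^{-2}$. Following $y_2,\dots,y_T$ while the budget lasts therefore shows that $V^*\ge\mathrm{OPT}+T\bar\phi-2\varepsilon T-2$. Now apply Lemma 3, and note that the certification stage costs at most $\bar\tau$. ∎

**Theorem 2.** *Suppose costs are i.i.d. and $K$ is convex on $[0,1+\rho]$ for some $\rho>0$. Then $R_T=O(\log T)$ for $\lambda=1$, and $R_T=O(\log^2T)$ for every $\lambda\in(0,1)$. The constants depend only on $\rho$ and $\bar\tau$.*

*Proof.* Replacing $\rho$ by $\min\{\rho,1\}/2$ makes Lemma 4 applicable. By Lemmas 3 and 4, the regret of a block, weighted by $w_t$, is $O(\log T)$. For $\lambda=1$, one block suffices.

For $\lambda<1$, use Figure 2. Within a block $w_t\ge\lambda^{n-1}\ge1/e$, and every stage has nonnegative regret by (1). So each of the $O(\log T)$ blocks has unweighted regret $O(\log T)$. The first three stages contribute $O(1)$, and so does step 4 by Lemma 5. ∎

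## 5 Lower Bounds

We now show that convexity is necessary. A buyer whose values are more spread out can imitate a buyer with the same mean, whatever the mechanism. To prevent this, the seller must spend at least as much on her. Under efficient allocation, this requirement is Jensen's inequality for $K$.

Let $u\in[0,1]$ be finitely supported with mean $m$, and let $\xi=u-m$. For $s\in[0,1]$, *type $s$* has values $m+s\xi_t$, where the *labels* $\xi_t$ are independent copies of $\xi$.

**Lemma 6.** *Let $0\le s<s'\le1$, and fix a feasible strategy of type $s$ with allocations $x_t$. Type $s'$ has a feasible strategy with the same expected payments, whose expected value in each stage $t$ is larger by at least $(s'-s)\max\{\mathbb E[\xi_tx_t],0\}$.*

*Proof.* Type $s'$ runs the given strategy on simulated labels. Let $D_t$ be the quantity $\mathbb E[\xi_tx_t\mid\mathcal F_t]$ of type $s$ at the simulated history. If $D_t\ge0$, she uses her true label. Otherwise she draws an independent one.

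In both cases the simulated label has the correct conditional distribution. So the simulated history has the original law, and conditional expected payments are unchanged. Her conditional value is $m\,\mathbb E[x_t\mid\mathcal F_t]+s'D_t^+$, while that of type $s$ is $m\,\mathbb E[x_t\mid\mathcal F_t]+sD_t$. The difference is at least $(s'-s)D_t^+\ge0$, which gives both feasibility and the bound. ∎

**Theorem 3.** *Let $H=\sum_{t=1}^T\lambda^{t-1}$. If $\lambda=1$, or if costs are i.i.d., then $R_T\ge\Delta^2H/36$.*

*Proof.* Suppose a mechanism has regret at most $\varepsilon^2H$, where $\varepsilon>0$. For each $s\in\{0,1/N,\dots,1\}$, choose an $N^{-2}$-optimal strategy of type $s$ with at most this regret.

Draw a stage $t$ with probability $\lambda^{t-1}/H$. Write $\xi,c,v,x_s,\ell$ for its label, cost, value, allocation and efficiency loss. Then $c\sim G$ is independent of $\xi$, and $\mathbb E\ell\le\varepsilon^2$ by (1). The definition of $\ell$ gives
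$$\mathbb I[c\le v-\varepsilon]-\ell/\varepsilon\;\le\;x_s\;\le\;\mathbb I[c\le v+\varepsilon]+\ell/\varepsilon.\tag{2}$$
Let $U_s=\mathbb E[vx_s]$, which is the buyer's objective divided by $H$. By (2),
$$U_1\le\mathbb E[uG(u+\varepsilon)]+\varepsilon\le\mathbb ES(u)+\mathbb EK(u+\varepsilon)+\varepsilon,$$
$$U_0\ge mG(m-\varepsilon)-\varepsilon\ge S(m)+K(m-\varepsilon)-2\varepsilon.$$
By Lemma 6 and (2),
$$U_{s+1/N}-U_s+N^{-2}\ge\tfrac1N\mathbb E[\xi x_s]\ge\tfrac1N\Big(\mathbb E[\xi\,G(m+s\xi-\varepsilon\operatorname{sgn}\xi)]-\varepsilon\Big).$$
Sum over the grid. The last expectation is monotone in $s$, so as $N\to\infty$ the sum of the right-hand sides tends to
$$\mathbb E[S(u-\varepsilon\operatorname{sgn}\xi)-S(m-\varepsilon\operatorname{sgn}\xi)]-\varepsilon\ge\mathbb ES(u)-S(m)-2\varepsilon.$$
Here we used that $S$ is nondecreasing and 1-Lipschitz. Combining the three bounds, the terms in $S$ cancel, leaving
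$$K(m-\varepsilon)\le\mathbb EK(u+\varepsilon)+5\varepsilon.$$

Now take any finitely supported $u'\in[0,1]$ with mean $m'$, and apply this to $u=(u'-\varepsilon)^+$. We have $m\ge m'-\varepsilon$ and $K(u+\varepsilon)\le K(u')+\varepsilon$. Hence $K(m'-2\varepsilon)\le\mathbb EK(u')+6\varepsilon$. Taking the infimum over $u'$ gives $K(m'-2\varepsilon)\le\check K(m')+6\varepsilon$, so $\Delta\le6\varepsilon$. ∎

Theorems 1 and 3, with Proposition 1, answer our question.

**Corollary 1.** *Let $\lambda=1$. Given a cost sequence for each horizon $T$, we have $R_T=o(T)$ if and only if $\Delta\to0$. For i.i.d. costs from a fixed $G$, this holds if and only if $G$ has a density $g$ on $(0,1)$ with $c\,g(c)$ nondecreasing. For every other $G$, $R_T=\Theta(T)$.*

Next, the bound for $\lambda=1$ in Theorem 2 is tight. Where $K$ is affine, incentives must come almost entirely from future allocations. A constant change in promised value, spread over the remaining $T-t$ stages, loses $\Omega(1/(T-t))$ in efficiency. These losses form a harmonic series.

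**Theorem 4.** *Let $\lambda=1$, and let costs be i.i.d. with density $1/(c\ln16)$ on $[1/8,2]$. Then $R_T=\Theta(\log T)$.*

Finally, certification relies on having an ROI constraint in each stage. Deng and Zhang suggest a variant with one cumulative constraint, which we take to be $\mathbb E\sum_t(v_tx_t-p_t)\ge0$. In this variant, learning from a patient buyer is either unnecessary or impossible.

**Theorem 5.** *Let $\lambda=1$, let costs be i.i.d., and let the ROI constraint be cumulative. If $G(c)=ac^\alpha$ on $(0,1)$ for some $a,\alpha\ge0$, then $R_T=0$, and mechanisms that ignore the history suffice. Otherwise $R_T=\Omega(T)$.*

## 6 Conclusion

Whether a value-maximizing buyer must be impatient is decided by the seller's own costs. When efficient expenditure is convex in the value, the buyer's ROI constraint certifies the one number the seller needs. When it is not convex, no mechanism can overcome her patience.

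Our mechanisms use the buyer's precise optimization and her exact compliance with the ROI constraint. It would be useful to know how the rates degrade when these are relaxed. The gap between $\Delta^2T$ and $\Delta T$ also remains. Another direction is the case of several buyers, where each buyer's competitors supply cost variation of their own.

## A Omitted Proofs

*Proof of Proposition 1.* If $\Delta=0$, then $K(v)\le\check K(v+\varepsilon)+\varepsilon$ for $v\in[0,1)$ and all small $\varepsilon$. Since $\check K$ is continuous on $[0,1)$, we get $K=\check K$ there. Conversely, a nondecreasing function that is convex on $[0,1)$ is convex on $[0,1]$, so (ii) implies (i).

Finally, $K$ is continuous at 0. So (ii) holds exactly when the measure $dK=c\,dG$ has a nondecreasing density on $(0,1)$, which is (iii). ∎

*Proof of Lemma 4.* Let $k=\mathbb EK(v)$ and $W=\mathbb ES(v)+k$.

**Changing the spending rate.** The function $\mu\mapsto\mathbb EK(\mu v)$ is convex and continuous on $[0,1+\rho]$, and vanishes at 0. So for every $r$ with $|r-1|\le\rho$, there is $\mu(r)$ between $r$ and 1 with $\mathbb EK(\mu(r)v)=rk$.

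Let $y=\mathbb I[c\le\mu(r)v]$. Then $\mathbb E[cy]=rk$ and $cy\le3/2$. Taking expectations in $(\mu(r)v-c)(y-\mathbb I[c\le v])\ge0$ gives
$$\mathbb E[vy]\ge W+\frac{(r-1)k}{\mu(r)}\ge W+\frac{(r-1)k}r\ge f(r),$$
where $f(r)=W+k(r-1)-2k(r-1)^2$. Note that $f\le2$ everywhere.

**The plan.** Let $\Gamma_t=A+k\sum_{j=t}^nw_j$. Let $r_t$ be the budget remaining before stage $t$, divided by $\Gamma_t$, so that $r_2=1$. While $|r_t-1|\le\rho$, choose $y_t=\mathbb I[c_t\le\mu(r_t)v_t]$. This is affordable because $r_t\Gamma_t\ge A/2\ge2$. Once $|r_t-1|>\rho$, stop buying and freeze $r_t$.

Before stopping,
$$r_{t+1}-r_t=-\frac{w_t(c_ty_t-r_tk)}{\Gamma_{t+1}}.$$
Thus $(r_t)$ is a martingale with increments of size at most $2/A$. We have $w_tk=\Gamma_t-\Gamma_{t+1}$ and $\Gamma_t\le\frac54\Gamma_{t+1}$. So the conditional variance of this increment is at most
$$\frac{9w_tk}{4\Gamma_{t+1}^2}\le\nu_t:=3\Big(\frac1{\Gamma_{t+1}}-\frac1{\Gamma_t}\Big),\qquad\text{and}\qquad\sum_t\nu_t\le\frac3A.$$

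We use Freedman's inequality [1975]. A martingale with increments bounded by $\beta$ and total conditional variance at most $\nu$ ever deviates from its start by $\rho$ with probability at most $2\exp(-\rho^2/(2\nu+2\beta\rho/3))$. Hence the plan stops with probability at most $2e^{-\rho^2A/7}\le2/T$.

Moreover,
$$\sum_tw_tk\,\mathbb E(r_t-1)^2\le\sum_j\nu_j\Gamma_{j+1}=3\sum_j\Big(1-\frac{\Gamma_{j+1}}{\Gamma_j}\Big)\le3\ln\frac{\Gamma_2}A\le3\ln T.$$
Since $\mathbb Er_t=1$, we conclude that
$$V^*\ge\sum_tw_t\,\mathbb Ef(r_t)-2T\cdot\frac2T\ge\omega W-6\ln T-4.$$
Subtract $B^*=A+k\omega$. ∎

*Proof of Lemma 5.* Let $F$ be the CDF of $\mathcal D$ and $m$ its mean. Revenue in step 4 is never negative. So if $m<1/T$, its regret is at most $\mathrm{OPT}\le1$. Assume $m\ge1/T$, and that step 4 is reached.

**The report is accurate.** Let $\gamma=T^{-4}$ and $\beta=(\mathbb E(b-v_2)^2)^{1/2}$. As in Lemma 1 of [Deng and Zhang, 2021], feasibility bounds the value in stage 2 by
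$$\mathbb E[v_2b]\le\mathbb E[2v_2b-b^2]=\mathbb Ev_2^2-\beta^2.$$
The score is 1-Lipschitz in $b$, and $v_2$ is independent of $\hat F$. Therefore
$$\mathbb E\,\mathrm{Sc}(\hat F,b)\le\mathbb E\,\mathrm{Sc}(F,v_2)-\mathbb E\|\hat F-F\|_2^2+\beta.$$
Since $\lambda^n\le1/e$, step 4 has total discounted value at most $\lambda^2T^{-8}$.

Compare with the strategy that is truthful in stages 1 and 2, unchanged in the blocks, and requests nothing afterwards. After dividing by $\lambda^2$, we get
$$\beta^2+\gamma m\big(\mathbb E\|\hat F-F\|_2^2-\beta\big)\le T^{-8}+o(1).$$
As $\gamma m\beta-\beta^2\le\gamma^2/4$, it follows that $\mathbb E\|\hat F-F\|_2^2\le2T^{-3}$ for small $\eta$. By Markov's inequality, $\|\hat F-F\|_1\le1/T$ except with probability $2/T$. The exceptional event contributes at most 2 to the regret.

**An accurate report suffices.** Suppose $\|\hat F-F\|_1\le1/T$. Then $v\sim F$ and $\hat v\sim\hat F$ can be coupled so that $\mathbb E|v-\hat v|\le1/T$. In particular, given $c_t$, the first-best revenue of stage $t$ is at most $s_t+1/T$. If $s_t\le2/T$, the regret of the stage is at most $3/T$.

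Otherwise $c_t<q_t\le1$. The buyer could draw $\hat v$ from the coupling given $v_t$, and request $(1,q_t)$ exactly when $\hat v\ge c_t$. Her conditional expected value would be at least
$$\mathbb E\big[\hat v\,\mathbb I[\hat v\ge c_t]\big]-2/T=q_t\pi_t,$$
so this is feasible. It affects no other stage.

By $\eta$-optimality and Lemma 2, her conditional expected payment is therefore at least $q_t\pi_t$, up to an error of expectation $o(1)$. Every accepted request yields revenue at least $(1-c_t/q_t)p$. So, up to the same error, the revenue is at least $(q_t-c_t)\pi_t=s_t-2/T$. The regret of the stage is at most $3/T+o(1)$. ∎

*Proof of Theorem 4.* Here $K(v)=(v-1/8)^+/\ln16$ on $[0,2]$, so Theorem 2 gives the upper bound. For the lower bound, suppose a mechanism has regret at most $R\le\ln T$. Let $Q=\sqrt{24RT}$.

For $s\in[1/8,1/4]$, let type $s$ have values $v_t=1/2+s\zeta_t$, where the $\zeta_t$ are independent uniform signs. Let $W(s)=\mathbb E[vG(v)]$. Since $\mathbb EK(v)$ does not depend on $s$, we have $W'(s)=\mathbb E[\zeta G(v)]$.

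Consider a strategy of type $s$ with regret at most $R$ and total expected value $U(s)$. Define
$$d_t=2\,\mathbb E[\zeta_tx_t\mid\mathcal F_t],\qquad J_t=2\,\mathbb E\Big[\zeta_t\sum_{j>t}v_jx_j\;\Big|\;\mathcal F_t\Big],\qquad a_t=d_t^+\,(d_t/4+J_t)^+.$$
Thus $d_t$ is the difference in expected current allocation between a high and a low sign. Likewise, $J_t$ is the difference in expected future value.

**Step 1: allocations are nearly efficient.** Let $\mathcal H_t$ be the buyer's information before $c_t$ is drawn, and let
$$e_t=\mathbb E\big[\,|x_t-\mathbb I[c_t\le v_t]|\;\big|\;\mathcal H_t\big].$$
The cost density is at most 3, so $e_t\le\mathbb E[\ell_t\mid\mathcal H_t]/\varepsilon+6\varepsilon$ for all $\varepsilon>0$. Optimizing over $\varepsilon$, and then using Cauchy–Schwarz, gives
$$\sum_t\mathbb Ee_t^2\le24R,\qquad\sum_t\mathbb Ee_t\le Q.$$
Consequently,
$$|U(s)-TW(s)|\le Q,\qquad\mathbb Ed_t\ge2W'(s)-2\,\mathbb Ee_t.\tag{3}$$

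**Step 2: some type has $\sum_t\mathbb Ea_t\le34Q+1$.** Let type $s+h\le1/4$ simulate the strategy of type $s$ as follows.

- If $d_t<0$, she uses an independent sign.
- If $d_t\ge0$, she uses her true sign, except that she turns a low sign into a high one with probability $\theta_t=hd_t\,\mathbb I[d_t/4+J_t\ge0]$.

In the first case, her conditional value is at least that of type $s$ and her expected payment is the same. In the second case, her conditional value exceeds that of type $s$ by
$$\frac{hd_t}2+\frac{\theta_t}2\Big(\frac12-s-h\Big)d_t.$$
The conditional expected payment of type $s$ is at most $1/2$, hence at most 1 given a high sign. So the imitator's expected payment rises by at most $\theta_t/2\le hd_t/2$, and the imitation is feasible.

Switch from the original process to the imitation one stage at a time. In the second case, the switch at stage $t$ also changes the continuation value by $\theta_tJ_t/2$. So in both cases it gains at least $\frac h2(d_t^++a_t)\ge0$ at the simulated history. The law of that history has density between $(1-h)^T$ and $2^T$ with respect to the original law.

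Now take $h=1/(8N)$. For each $s\in\{1/8,1/8+h,\dots,1/4\}$, choose an $h^2$-optimal strategy with regret at most $R$. Then
$$U(s+h)-U(s)+h^2\ge(1-h)^T\,\frac h2\sum_t\mathbb E[d_t^++a_t].$$
Sum over the grid, apply (3), and let $N\to\infty$ with $T$ fixed. The terms in $W$ cancel, leaving
$$\frac1{16}\min_s\sum_t\mathbb Ea_t\le2Q+\frac Q8+o(1).$$
This proves the claim. Fix such a type and strategy.

**Step 3: future value must fluctuate.** We have $2W'(s)\ge\ln(5/3)/\ln16>1/6$. Since $(d^+)^2\ge d/3-1/36$ for every $d$, (3) gives
$$\mathbb E(d_t^+)^2\ge\frac1{36}-\frac23\mathbb Ee_t.$$
Also $a_t\ge(d_t^+)^2/4-d_t^+|J_t|\ge(d_t^+)^2/8-2J_t^2$. Hence
$$\mathbb EJ_t^2\ge\frac1{576}-\mathbb Ee_t-\mathbb Ea_t.\tag{4}$$

**Step 4: fluctuations are costly.** Let $Y_j=\mathbb E[v_jx_j\mid\mathcal H_j]-W(s)$, so that $|Y_j|\le e_j$. For $t<j$, let $J_{tj}=\mathbb E[\zeta_tY_j\mid\mathcal F_t]$.

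The variable $\zeta_tJ_{tj}$ is the orthogonal projection of $Y_j$ onto $\zeta_tL^2(\mathcal F_t)$. These subspaces are mutually orthogonal, so $\sum_{t<j}\mathbb EJ_{tj}^2\le\mathbb Ee_j^2$. Since $J_t=2\sum_{j>t}J_{tj}$, Cauchy–Schwarz yields
$$\sum_{t<T}\frac{\mathbb EJ_t^2}{T-t}\le4\sum_j\mathbb Ee_j^2\le96R.$$
Keep only the terms with $T-t\ge n:=\lceil T^{3/4}\rceil$. By (4) and Steps 1 and 2,
$$96R\ge\frac1{576}\ln\frac Tn-\frac{35Q+1}n.$$
The last term tends to 0 as $T\to\infty$, so $R=\Omega(\log T)$. ∎

*Proof of Theorem 5.* **Power laws with $\alpha>0$.** Post the price $(1+1/\alpha)c_t$ in each stage. Let $V$ and $Z$ be the expected total value and production cost. Every strategy has $V\le\mathrm{OPT}+Z$ and revenue $Z/\alpha$.

Buying exactly when $c_t<v_t$ gives $Z=\alpha\,\mathrm{OPT}$ and $V=(1+\alpha)\mathrm{OPT}$, which is feasible. So every $\eta$-optimal strategy has $Z\ge\alpha\,\mathrm{OPT}-\eta$, and its regret is at most $\eta/\alpha$.

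**The case $\alpha=0$.** Now every cost is either 0 or at least 1, and $\mathrm{OPT}=aT\,\mathbb Ev$. Sell only when $c_t=0$, using the rule $x=b^\gamma$, $p=b^{1+\gamma}$ of Deng and Zhang, for $b\in[0,1]$ and $\gamma>0$.

Truthful bidding is feasible and has value $M=aT\,\mathbb Ev^{1+\gamma}\ge\mathrm{OPT}-\gamma T$. By Young's inequality, a strategy with expected total payment $P$ has value at most $(M+\gamma P)/(1+\gamma)$. So $\eta$-optimality implies $P\ge M-\eta(1+\gamma)/\gamma$. Since $\gamma$ is arbitrary, $R_T=0$.

**Necessity.** Suppose the regret is $o(T)$ along a sequence of horizons. Under the cumulative constraint, regret still bounds $\sum_t\mathbb E\ell_t$, and the imitation in Lemma 6 remains feasible. So the proof of Theorem 3 applies and gives $\Delta=0$. By Proposition 1, $G$ has a density on $(0,1)$.

Take distinct points $u_1,u_2\in(0,1)$ at which $G$ is positive and differentiable. Take $\xi_1,\xi_2$ with $\sum_i\xi_iG(u_i)>0$, and let $u_i'=u_i+h\xi_i$ for small $h>0$. Consider the two buyers whose values are uniform on $\{u_1,u_2\}$ and on $\{u_1',u_2'\}$. Inequality (2) holds for every $\varepsilon>0$, and $G$ is continuous on $(0,1)$. So along our sequence of horizons, the average allocations at $u_i$ and $u_i'$ tend to $G(u_i)$ and $G(u_i')$.

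The second buyer can imitate the first by treating $u_i'$ as $u_i$. She then makes the same payments, and her value is larger by $\frac{hT}2(\sum_i\xi_iG(u_i)+o(1))$. This is feasible for large $T$. Optimality therefore implies
$$\sum_iu_i'\big(G(u_i')-G(u_i)\big)\ge0.$$
Dividing by $h$ and letting $h\to0$ gives $\sum_i\xi_iu_iG'(u_i)\ge0$.

This holds whenever $\sum_i\xi_iG(u_i)>0$. So the vector $(u_iG'(u_i))_i$ is a nonnegative multiple of $(G(u_i))_i$. Hence $cG'(c)/G(c)$ equals a constant $\alpha\ge0$ almost everywhere on the interval $\{c\in(0,1):G(c)>0\}$. Integrating gives $G(c)=ac^\alpha$ there. By continuity, this interval is either empty or all of $(0,1)$. ∎
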